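\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Hsw}{H^{\mathrm{sw}}}

\title{Work Extraction from Individual Sequences\\ by Information Engines with a Fixed Segment Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
We consider cascades of autonomous, finite--state, detailed--balance ratchets that extract work from an individual sequence $x$ over a finite alphabet $\X$, holding a segment of $m$ tape cells at a time. Merhav has shown that if $m$ may grow without bound, the best work per symbol, in units of $k_BT$, is $C(x)=\ln|\X|-\bar H(x)$, where $\bar H(x)$ is the empirical entropy rate. We study the capacity $C_m(x)$ that remains when $m$ is fixed, while the numbers of stages and of internal states are finite but unrestricted. We prove that $C_m(x)\ge C(x)-c/m$ for every $x$, $m$ and $\X$, with an absolute constant $c$ and with engines that do not depend on $x$. The order $1/m$ is optimal. This follows from a stronger converse bound, in which the entropy of the tape is replaced by its entropy after random exchanges of neighboring segments. The gap $C(x)-C_m(x)$ is of exact order $1/m$ in the worst case, and also for almost every realization of every stationary mixing source that is not memoryless. If the tuples of consecutive segments of $x$ have limiting frequencies, the gap vanishes exactly when these frequencies are exchangeable. We also show that, at every fixed $m$, memory makes the asymptotic redundancy relative to the empirical entropy of the segments arbitrarily small.
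\end{abstract}

\section{Introduction}

An information ratchet, as introduced by Mandal and Jarzynski \cite{MJ12}, lifts a load with heat drawn from a single bath, and pays for it by randomizing a tape. Merhav \cite{M26} has recently determined how much work such devices can obtain from an individual sequence $x$, with no probabilistic model. His engines are cascades of ratchets with fixed energies and detailed--balance rates. Let $C_{m,s}(x)$ be the best work per symbol, in units of $k_BT$, of engines that hold $m$ cells at a time and have at most $s$ joint internal states. His main theorem \cite[Theorem~3]{M26} is
\begin{equation}\label{eq:merhav}
C(x):=\sup_{m,s}C_{m,s}(x)=\ln|\X|-\bar H(x),
\end{equation}
where $\bar H(x)$ is the empirical entropy rate, defined in Section~\ref{sec:prelim}.

In \cite{M26}, the supremum is approached by memoryless engines with $m\to\infty$. This convergence is not uniform in $x$: for every $m$, the periodic sequence that runs through all $|\X|^m$ segments has $C(x)=\ln|\X|$ but $C_{m,1}(x)=0$. The converse of \cite{M26}, on the other hand, loses its dependence on $m$ when $s$ is large. For this sequence, these two bounds therefore leave
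\begin{equation}
C_m(x)=\sup_sC_{m,s}(x)
\end{equation}
anywhere between $0$ and $\ln|\X|$. It is asked in \cite{M26} whether memory can exploit structure that extends beyond a segment, whether it can reduce the redundancy of universal engines, and whether an engine of a fixed class can attain $C(x)$ for all $x$.

In this paper, we address these questions and sharpen \eqref{eq:merhav} to a statement about each $m$. The results are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A stronger converse (Theorem~\ref{thm:conv}). The block entropy in the converse of \cite{M26} can be replaced by the \emph{swap entropy}, which is computed after the order within a random half of the pairs of consecutive segments has been forgotten. This holds for any number of stages.
\item Universal achievability at fixed $m$ (Theorem~\ref{thm:ach}). For every multiple $\ell$ of $m$, however large, an engine that does not depend on $x$ asymptotically extracts $\ln|\X|$ minus the normalized empirical entropy of $\ell$--blocks, up to $c/m$. Here $c$ is an absolute constant. In \cite[Theorem~2]{M26}, a small loss requires $m$ to be exponential in the block length.
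\item At every fixed $m$, engines with memory that do not depend on $x$ have arbitrarily small asymptotic redundancy relative to the empirical entropy of the segments (Theorem~\ref{thm:urn}). Hence the Shtarkov bound of \cite[Theorem~5]{M26} does not extend to them.
\item The optimal uniform rate in \eqref{eq:merhav} (Theorem~\ref{thm:rate}). For all $m$ and $\X$,
\[
\frac{\ln2}{4m}\le\sup_x\,[C(x)-C_m(x)]\le\frac cm .
\]
The gap is also of exact order $1/m$ for almost every realization of every stationary mixing source that is not memoryless (Corollary~\ref{cor:mix}).
\item If the tuples of consecutive segments of $x$ have limiting frequencies, then $C_m(x)=C(x)$ if and only if these frequencies are exchangeable (Theorem~\ref{thm:exch}). At the other extreme, for every $m$, there are sequences for which $C_m(x)/C(x)$ is arbitrarily small (Proposition~\ref{prop:locked}).
\end{enumerate}
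We do not determine the exact value of $C_m(x)$ for general $x$.

The common theme is the cost of keeping track of order. A ratchet that dissipates little can hardly tell which of two successive segments came first, and so free energy stored in their order cannot all be recovered. Conversely, a bounded dissipation per segment suffices to run a universal code across many segments, no matter how much information each segment carries.

Sections~\ref{sec:prelim} and~\ref{sec:model} contain the notation and the model. The converse is proved in Section~\ref{sec:conv}, and the two constructions are given in Sections~\ref{sec:ach} and~\ref{sec:urn}. Section~\ref{sec:cap} draws the consequences for the capacity, and Section~\ref{sec:disc} discusses what remains open. Two combinatorial lemmas are deferred to Appendix~\ref{app:comb}.

\subsection{Related work}

\paragraph{Ratchets driven by correlations.} Boyd, Mandal and Crutchfield \cite{BMC17} designed discrete--time ratchets that extract work from an alternating tape. Stopnitzky, Still, Ouldridge and Altenberg \cite{SSOA19} pointed out that such designs need not be realizable by continuous--time relaxation. They gave spectral obstructions to synchronization, and found numerically that realizable two--state ratchets perform poorly on this tape. Their work is the closest precedent for our converse, which applies to every sequence, memory size and number of stages.

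\paragraph{Stronger forms of the second law.} Our starting point is an inequality of Shiraishi and Saito \cite{SS19} for thermal relaxation; see \cite{AW17} for a related quantum inequality and \cite{CCM26} for an application to an autonomous demon. Kolchinsky and Wolpert \cite{KW21} bounded the work by the free energy of a symmetrized distribution when the dynamics commutes with a symmetry. The swap entropy is in the same spirit. However, two cycles of a ratchet with memory do not commute with the exchange of their segments, and the point of our argument is that the resulting error is covered by dissipation.

\paragraph{Reliable operation with unreliable steps.} Driving logical steps by a small energy bias, and erasing a string at the price of its compressed length, are ideas of Bennett \cite{Bennett82} and Zurek \cite{Zurek89}. The identification of energy levels with code lengths is central to \cite{M26}. Under time--symmetric control, a reliable step generally dissipates an amount logarithmic in the inverse error probability \cite{RBWC20}. We avoid paying this on every segment by using redundancy, in the tradition of von Neumann \cite{vN56}. The tools are a greedy deletion code \cite{Lev66} and the path--following argument behind the involution principle \cite{GM81}.

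\paragraph{Engines that learn.} Brittain, Jones and Ouldridge \cite{BJO19} studied engines that infer a hidden bias from batches of inputs. The stages of Section~\ref{sec:urn} track the bias with fixed rates. Their energy is a Dirichlet--mixture code length, as in \cite{KT81}, and their dynamics is that of a Moran model with mutation \cite{Moran58}.

\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. Entropy, divergence and mutual information are denoted by $H$, $D$ and $I$ \cite{CT06}. The Jensen--Shannon divergence is
$\JS(P,Q)=H(\frac{P+Q}2)-\frac12H(P)-\frac12H(Q)$.
It is the mutual information between a fair bit and a sample from the distribution that the bit selects. It is jointly convex, it obeys the data processing inequality, and
\begin{equation}\label{eq:JS}
2\,\JS(P,Q)=\min_{R}\,[D(P\|R)+D(Q\|R)]\le D(P\|Q).
\end{equation}

\paragraph{Empirical entropies.} Let $2\le|\X|<\infty$. For $\ell$ dividing $N$, cut $x^N=(x_1,\ldots,x_N)$ into $N/\ell$ \emph{aligned} blocks of length $\ell$. Let $\hat P_\ell$ be their empirical distribution, and put
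\[
\hat H_\ell(x^N)=H(\hat P_\ell),\qquad \bar H_\ell(x)=\limsup_N\frac{\hat H_\ell(x^N)}\ell,\qquad \bar H(x)=\inf_\ell\bar H_\ell(x).
\]
The normalized entropies do not increase when $\ell$ is replaced by a multiple of it \cite[Appendix~A]{M26}. The infimum may therefore be restricted to the multiples of any given integer. We write $\A=\X^m$ and $A=|\X|^m$, and we call the elements of $\A$ \emph{letters}. Thus a segment carries one letter.

\paragraph{Swap entropy.} Let $P$ be the distribution of $2q$ letters, grouped into $q$ consecutive pairs, possibly together with further finite--valued variables. For $\I\subseteq\{1,\ldots,q\}$, let $P^\I$ be the distribution obtained by exchanging the two letters of each pair $j\in\I$ independently with probability $1/2$. Define
\begin{equation}
\Hsw(P)=2^{-q}\sum_{\I}H(P^\I).
\end{equation}
By concavity, $\Hsw(P)\ge H(P)$. Adjoining a variable with $s$ values increases $\Hsw$ by an amount between $0$ and $\ln s$.

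\paragraph{Length functions.} A \emph{length function} is a real function $\lambda$ with $\sum_ye^{-\lambda(y)}\le1$. We use two facts.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item Suppose that each $y$ is associated with at most $S$ objects $v$. Then some length function $\lambda'$ satisfies $\lambda'(v)\le\lambda(y)+\ln S$ for all associated pairs. Indeed, let $e^{-\lambda'(v)}$ be the sum of $e^{-\lambda(y)}/S$ over the $y$ associated with $v$.
\item A length function on a subset of a set of size $S$ can be replaced by one on the whole set that is bounded by $\ln(2S)$, with no value increased by more than $\ln2$. Take $\ln2+\min\{\lambda,\ln S\}$, with $\lambda=\infty$ outside the subset.
\end{enumerate}

\section{System Model}\label{sec:model}

We use the model of \cite{M26}, with energy and work measured in units of $k_BT$.

\paragraph{A single ratchet.} A ratchet has a finite set of \emph{ratchet states}. Its \emph{Markov state} $z=(a,\sigma)$ consists of the letter it holds and its ratchet state, and has a fixed energy $E(z)$. In a cycle, the ratchet receives the next segment, and $z$ evolves for a fixed time $\tau$ under a generator $G$ that satisfies detailed balance with respect to $\Pi(z)\propto e^{-E(z)}$. The final letter is released, and the final ratchet state is kept for the next cycle. A cycle that leads from $z$ to $z'$ yields the work $E(z')-E(z)$. We call minus the work the \emph{cost}.

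\paragraph{Engines.} An engine is a finite cascade of ratchets, called stages, each of which processes the output of its predecessor on the same grid of segments. The expected total work on $x^N$ is denoted by $\langle W_N\rangle$.

\begin{Definition}[\cite{M26}]
The class $\mathcal{E}(m,s)$ consists of the engines with segment length $m$ whose numbers of ratchet states satisfy $\prod_rs_r\le s$. With $N$ ranging over the multiples of $m$,
\[
C_{m,s}(x)=\liminf_{N\to\infty}\ \sup_{\mathcal{E}(m,s)}\frac{\langle W_N\rangle}N .
\]
\end{Definition}

The engine in this supremum may depend on $x^N$, and our converse covers that case. The engines that we construct depend on neither $x$ nor $N$, and work from any initial ratchet states.

\section{The Converse Bound}\label{sec:conv}

\subsection{One cycle}

In the next two lemmas, the distributions may include additional finite--valued variables, which stay frozen and carry no energy. The first lemma is known, and we give a proof for completeness.

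\begin{Lemma}[Shiraishi and Saito \cite{SS19}]\label{lem:ss}
If a cycle takes the distribution $\mu$ to $\mu'$, its expected work is at most $H(\mu')-H(\mu)-D(\mu\|\mu')$.
\end{Lemma}

\begin{proof}
Extend $\Pi$ by the uniform distribution on the frozen variables. The expected work equals $H(\mu')-H(\mu)-[D(\mu\|\Pi)-D(\mu'\|\Pi)]$. Let $K=e^{\tau G/2}$, so that $\mu'=\mu K^2$ and $\Pi(z)K(z,z')=\Pi(z')K(z',z)$. By the log--sum inequality,
\[
D(\mu\|\Pi)-D(\mu K\|\Pi)=\sum_{z,z'}\mu(z)K(z,z')\ln\frac{\mu(z)K(z,z')}{(\mu K)(z')K(z',z)}\ge D(\mu\|\mu K^2).
\]
Finally, $D(\mu'\|\Pi)\le D(\mu K\|\Pi)$ by data processing.
\end{proof}

\subsection{Two cycles}

Let a ratchet process two segments. Let $\mu_0,\mu_1,\mu_2$ be the joint distributions of the two letters, the ratchet state and the frozen variables before, between and after the two cycles. For any such distribution $\mu$, let $\mu^*$ be the result of exchanging the two letters, and let $\bar\mu=(\mu+\mu^*)/2$.

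\begin{Lemma}\label{lem:two}
The expected work $w$ of the two cycles satisfies
\[
w\le\tfrac12[H(\mu_2)-H(\mu_0)]+\tfrac12[H(\bar\mu_2)-H(\bar\mu_0)].
\]
\end{Lemma}

\begin{proof}
The two cycles have the same energies and rates. Hence the first cycle, if started from $\mu_1^*$, would end in $\mu_2^*$ and would yield the work of the second cycle. By linearity, it takes
\[
\rho=\tfrac12(\mu_0+\mu_1^*)\qquad\text{to}\qquad\rho'=\tfrac12(\mu_1+\mu_2^*)
\]
with expected work $w/2$. Lemma~\ref{lem:ss} gives $w/2\le H(\rho')-H(\rho)$.

The symmetrization of $\rho'$ is $(\bar\mu_1+\bar\mu_2)/2$. By concavity and data processing,
\[
H(\rho')\le H\Bigl(\frac{\bar\mu_1+\bar\mu_2}2\Bigr)\le\tfrac12H(\bar\mu_1)+\tfrac12H(\bar\mu_2)+\JS(\mu_1,\mu_2).
\]
Next, $\bar\rho=(\bar\mu_0+\bar\mu_1)/2$ and $\rho^*=(\mu_1+\mu_0^*)/2$. Joint convexity gives $\JS(\rho,\rho^*)\le\frac12\JS(\mu_0,\mu_1)+\frac12\JS(\mu_1^*,\mu_0^*)=\JS(\mu_0,\mu_1)$, and so
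\[
H(\rho)=H(\bar\rho)-\JS(\rho,\rho^*)\ge\tfrac12H(\bar\mu_0)+\tfrac12H(\bar\mu_1)-\JS(\mu_0,\mu_1).
\]
Combining these bounds with \eqref{eq:JS},
\[
w\le H(\bar\mu_2)-H(\bar\mu_0)+D(\mu_0\|\mu_1)+D(\mu_1\|\mu_2).
\]
On the other hand, Lemma~\ref{lem:ss}, applied to the two actual cycles, gives
\[
w\le H(\mu_2)-H(\mu_0)-D(\mu_0\|\mu_1)-D(\mu_1\|\mu_2).
\]
The average of the last two inequalities is the assertion.
\end{proof}

\subsection{The converse theorem}

Now let a ratchet process $2q$ segments, starting from any joint distribution of these segments and its state. Let $\mu$ and $\mu'$ be the distributions of all $2q$ letters and the ratchet state just before and just after pair $j$, and let $w_j$ be the expected work on this pair. If $j\notin\I$, randomizing the pairs in $\I$ acts on frozen variables only. It therefore commutes with the two cycles and does not change $w_j$. By Lemma~\ref{lem:two},
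\[
w_j\le\tfrac12\bigl[H(\mu'^{\,\I})-H(\mu^\I)\bigr]+\tfrac12\bigl[H(\mu'^{\,\I\cup\{j\}})-H(\mu^{\I\cup\{j\}})\bigr].
\]
Averaging over the $2^{q-1}$ sets $\I$ that do not contain $j$ gives
\[
w_j\le\Hsw(\mu')-\Hsw(\mu).
\]
Thus the swap entropy obeys a second law of its own.

The sum over $j$ telescopes. Removing the ratchet state, we find that stage $r$ of a cascade yields at most $\Hsw(P_r)-\Hsw(P_{r-1})+\ln s_r$, where $P_{r-1}$ and $P_r$ are the distributions of its $2q$ input and output letters. The sum over $r$ telescopes too. So an engine in $\mathcal{E}(m,s)$ yields on $2q$ letters with distribution $P$ at most
\begin{equation}\label{eq:window}
2q\ln A-\Hsw(P)+\ln s,
\end{equation}
however the letters are correlated with the initial ratchet states.

We pass to individual sequences by the averaging device of \cite[Section~4.2]{M26}. Take any collection of windows of $2q$ consecutive segments of $x^N$. The expected work in a window is linear in the joint distribution of its content and of the ratchet states with which it is entered. The average work over the collection is therefore that of a single run, started from the average of these distributions. Hence it is bounded by \eqref{eq:window}, with $P$ the empirical distribution of the windows. Taking the aligned blocks as windows, we have shown:

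\begin{Theorem}[Converse]\label{thm:conv}
For every engine in $\mathcal{E}(m,s)$, every multiple $\ell$ of $2m$, every multiple $N$ of $\ell$ and every $x$,
\begin{equation}
\frac{\langle W_N\rangle}N\le\ln|\X|-\frac{\Hsw(\hat P_\ell)}\ell+\frac{\ln s}\ell ,
\end{equation}
where $\hat P_\ell$ is regarded as a distribution of $\ell/m$ letters.
\end{Theorem}

Replacing $\Hsw(\hat P_\ell)$ by its lower bound $\hat H_\ell(x^N)$ gives back \cite[Theorem~1]{M26} for these $\ell$.

\section{Universal Achievability}\label{sec:ach}

\subsection{The idea: erasure by unreliable readers}

The engine first erases the tape at a cost close to its code length, and then extracts about $\ln A$ from each blank segment. To erase a long string at this cost, one stage should collect the string in its memory. With a bounded energy bias per step, however, a stage misses a fixed fraction of the letters, and each missed letter may be worth $\ln A$.

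We therefore protect the string by a deletion code before it is collected. The collecting stage can then infer, up to a rearrangement, which letters it has missed. It writes a copy of them on the tape, and erases the rest of its memory. The missed letters and their copy form a string of at most half the original size, which is treated in the same way. The overheads form a geometric series, whose sum per segment does not depend on $A$.

Throughout this section, $m$ and a multiple $\ell$ of $m$ are fixed, and $\ln A>400$. The design parameter $n$ is a large multiple of $8$, and $\Delta=\lceil\ln^2n\rceil$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, and may depend on $A$ and $\ell$ but not on the input. An event holds \emph{with overwhelming probability} (w.o.p.) if the probability of its complement decays faster than every power of $n$, uniformly in the input.

\subsection{Three kinds of moves}

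Let $f$ be a map on some of the Markov states of a stage, whose range is disjoint from its domain. Give each $z$ in the domain an energy $E(z)\ge0$, and give all other states energy zero. Let $z\to f(z)$ have rate $1$ and $f(z)\to z$ rate $e^{-E(z)}$, with no other jumps. These rates satisfy detailed balance. The transition graph consists of stars, centered at the points of the range, and of isolated states. A cycle that starts at $z$ costs at most $E(z)$.

If $\sum_{z\in f^{-1}(z')}e^{-E(z)}\le\delta$, the equilibrium probability of $z'$ within its star exceeds $1-\delta$. Thus, for a large finite $\tau$, a cycle that starts in this star ends at $z'$ with probability at least $1-\delta$. We use this in three ways.

\emph{Weak moves.} The star has a single leaf, of energy $3$. The move succeeds with probability greater than $19/20$, at cost $3$. Otherwise nothing changes, and nothing is paid.

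\emph{Strong moves.} The leaves have energies $\Delta+\lambda(z)$, where $\lambda$ is a length function on the leaves of the star. The move succeeds w.o.p., and costs at most $\Delta+\lambda(z)$. For a single leaf we take $\lambda=0$.

\emph{Ladders.} Let $f$ act on letters, and let $\lambda$ be a length function on each of its fibers, with $\lambda=0$ outside its domain. Use $\Delta$ successive stages, with leaf energies $E_t(a)=\lambda(a)+t$ at stage $t$. W.o.p., a letter $a$ in the domain emerges as $f(a)$, and any other letter emerges unchanged. If $a_0,\ldots,a_\Delta$ are the successive contents of the segment, the cost is
\[
E_1(a_0)+\sum_{t=1}^{\Delta-1}[E_{t+1}(a_t)-E_t(a_t)]-E_\Delta(a_\Delta)\le\lambda(a_0)+1+\#\{t\ge1:a_t\text{ is a leaf}\}.
\]
Given the past, $a_t$ is a leaf with probability at most $e^{-t}$, and $\sum_{t\ge1}e^{-t}<0.6$. By the Azuma--Hoeffding inequality, the cost on any given set of at least $n$ segments is w.o.p.\ at most the sum of $\lambda(a_0)+2$ over these segments.

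\subsection{Frames, sweeps and transfers}

Put
\[
d=\lfloor A/3\rfloor,\quad j_0=\lceil2\log_2\ln A\rceil,\quad F_0=2^{j_0},\quad B=\lceil\ln A\rceil,\quad R=BF_0/4+5F_0 .
\]
Since $\ln A>400$, we have $R\le\ln^3A$ and $(j_0+1)\ln(2d)\le\ln^2A\le F_0$. So $\A$ has room for the following distinct letters: a set $\D$ of $d$ \emph{data letters}, a primed copy $a'$ of each $a\in\D$, a \emph{blank} $0$, \emph{stubs} $\circ_0,\ldots,\circ_{j_0-1}$, and \emph{markers} $\#_i,\#_i'$ for $1\le i\le R$.

\paragraph{Formatting the tape.} The engine begins with three operations.
\begin{enumerate}[leftmargin=*]
\item A ladder applies a map $g:\A\setminus\D\to\D$ whose fibers have size at most $3$, with $\lambda=\ln3$. We extend $g$ to $\D$ as the identity.
\item A clock stage has ratchet states $(i,t)$, where $i$ is taken modulo $R$ and $0\le t\le3n$. For $a\in\D$, it has the weak moves $(a,i,t)\to(a',i,t+1)$, $t<3n$, and the strong moves $(a,i,3n)\to(\#_{i+1},i+1,0)$ with $\lambda=\ln d$.
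\item A ladder applies $a'\mapsto a$, with $\lambda=0$.
\end{enumerate}
The result is the image of the input under $g$, with some segments overwritten by markers. The segments between $\#_i$ and the next marker form \emph{frame} $i$. W.o.p., a frame has between $3n$ and $4n$ segments. Frames $1,\ldots,R$, with their opening markers, form a \emph{page}. Formatting costs w.o.p.\ at most $9+o(1)$ per segment.

\paragraph{Following the markers.} Each stage of the sweeps and transfers defined below stores the current frame number and strings $w_1,\ldots,w_R$ of at most $4n$ data letters each. At $\#_i$, $i\ne1$, a strong move changes the frame number from $i-1$ to $i$ and turns $\#_i$ into $\#_i'$. The strings are kept, unless stated otherwise. At $\#_1$, a strong move leads from \emph{every} ratchet state to frame number $1$ with empty strings, and turns $\#_1$ into $\#_1'$. By (L2), we may give this reset the length $\ln2$ when it starts from frame number $R$ with empty strings. Each such stage is followed by a memoryless stage with the strong moves $\#_i'\to\#_i$.

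A stage has $e^{O(n)}$ Markov states. By (L2), we may and do assume that all its energies are $O(n)$, at an additional cost of at most $\ln2$ per strong move.

\paragraph{Sweeps.} A \emph{sweep} of a set of frames is a ladder that turns specified stubs or data letters into blanks. Its stages act on these letters only when the stored frame number belongs to the set.

\paragraph{Transfers.} A \emph{transfer} is a stage with a set of source frames and a set of blank target frames, which come later in the page. It uses a stub $\circ$ that does not occur in the source frames, and has the following moves.
\begin{itemize}[leftmargin=*]
\item In a source frame $i$, it reads by the weak moves $(a,w_i)\to(\circ,w_ia)$, for $a\in\D$ and $|w_i|<4n$.
\item At the marker of the first target frame, the strong move also replaces the tuple of strings that were read by a function of it. The value is a tuple of strings of length at most $2n$, one for each target frame. This requires a length function on each fiber of the function.
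\item In a target frame $i$, it writes by the weak moves $(0,aw_i)\to(a,w_i)$.
\end{itemize}
The weak moves are one--to--one. No cycle starts in their range, by the choice of $\circ$ and because the target frames are blank. A target frame offers at least $3n$ attempts, so w.o.p.\ its string is written in full, possibly interspersed with blanks. The stage then ends the page with empty strings.

The number of sweeps and transfers will not depend on $n$. There are thus $O(\Delta)$ stages. Apart from the length functions of the transfers, the markers cost $O(\Delta^2)=o(n)$ per page in normal operation.

\subsection{Erasure at the price of a code length}

\begin{Lemma}\label{lem:erase}
Let $F=2^j$, $0\le j\le j_0$. Let $\F$ be a set of at most $5F$ frames, and let $5F$ blank frames later in the page be given as a workspace. For every length function $\lambda$ on the data strings of length at most $Fn$, there is a sequence of sweeps and transfers on these frames, whose number depends only on $j$, with the following property. Suppose that $\F$ contains only blanks and at most $Fn$ data letters, which form the string $y$. Then w.o.p., $\F$ and the workspace end up blank, at a cost of at most
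\begin{equation}\label{eq:erase}
\lambda(y)+204Fn+(j+1)\,n\ln(2d)+o(n).
\end{equation}
\end{Lemma}

\begin{proof}
For $j=0$, sweep $\F$ with the length $\ln d$ for each data letter. There are at most $20n$ segments, so the cost is at most $n\ln d+40n$.

Let $j\ge1$, and use the frames of the workspace from left to right. By Lemma~\ref{lem:code}, the data strings of length at most $n$ can be encoded by words in $\D^{2n}$ that remain decodable after any $n/8$ deletions. All bounds below on the numbers of missed letters hold w.o.p., by Hoeffding's inequality.

\emph{Step 1: protection.} For $k=0,\ldots,j-1$, a transfer reads $\F$ with the stub $\circ_k$. Before it, at most $2^{-k}Fn$ data letters remain in $\F$, and after it at most $2^{-k-1}Fn$. It concatenates the strings it has read, and cuts the result by a fixed rule into $2^{-k}F$ strings of length at most $n$, some possibly empty. It writes their codewords into as many fresh frames. Only the lengths of the strings read are forgotten, so its length function can be taken to be $O(\ln n)$. The weak moves cost at most $\sum_k9\cdot2^{-k}Fn\le18Fn$.

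At most $n$ data letters are now left in $\F$. Sweep $\F$, with the length $(k+2)\ln2$ for $\circ_k$ and $\ln(2d)$ for each data letter. This costs at most
\[
\sum_{k}2^{-k}Fn\,(k+2)\ln2+n\ln(2d)+40Fn\le45Fn+n\ln(2d).
\]
Now $\F$ is blank, and $2F-2$ frames of the workspace hold one codeword each. Let $v$ be the concatenation of the codewords, so that $|v|\le4Fn$. Given $y$, the string $v$ is determined by which attempts to read succeeded, and so it has at most $2^{2Fn}$ possible values.

\emph{Step 2: collection.} One transfer reads these $2F-2$ frames with the stub $\circ_0$. It misses at most $n/8$ of the $2n$ letters in each. Let $r$ be the tuple of strings read, and let $u$ be the string of missed letters. Then $|u|\le Fn/4$, and $r$ determines $v$. Let $\tilde u=\tilde u(r)$ be what remains of $v$ when the leftmost occurrence of each component of $r$, as a subsequence, is removed from its codeword. Thus $|\tilde u|=|u|$, but the two strings may differ, since a subsequence can occur in several ways.

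Given $v$, there are at most $2^{4Fn}$ possible tuples $r$. By (L1), there is a length function $\lambda_1$ on the possible tuples with
\begin{equation}\label{eq:l1}
\lambda_1(r)\le\lambda(y)+6Fn\ln2 .
\end{equation}
Define $\lambda_2$ by $e^{-\lambda_2(\tilde u)}=\sum_{r:\,\tilde u(r)=\tilde u}e^{-\lambda_1(r)}$. Then $\lambda_2$ is a length function, and $\lambda_1(r)-\lambda_2(\tilde u)$ is a length function on each fiber of $r\mapsto\tilde u$. The transfer uses the latter to replace $r$ by $\tilde u$, which it cuts by a fixed rule and writes into $F/2$ fresh frames. A sweep of the source frames then removes the stubs. The weak moves cost at most $13Fn$ and the sweep at most $16Fn$. So this step costs at most
\[
\lambda_1(r)-\lambda_2(\tilde u)+29Fn+o(n).
\]

\emph{Step 3: recursion.} At most $5F/2$ frames of the workspace have been used. They contain only blanks and the string $u\tilde u$, of length at most $Fn/2$, and at least $5F/2$ blank frames follow them. By Lemma~\ref{lem:rearr}, each $\tilde u$ is compatible with at most $4^{4Fn}$ strings $u$, even when $v$ is not known. By (L1), there is a length function $\lambda_3$ with
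\begin{equation}\label{eq:l3}
\lambda_3(u\tilde u)\le\lambda_2(\tilde u)+8Fn\ln2 .
\end{equation}
Extend it to all strings of length at most $Fn/2$ by (L2), and apply the case $j-1$ of the lemma. When the costs are added, $\lambda_2(\tilde u)$ cancels. By \eqref{eq:l1}, \eqref{eq:l3} and $14\ln2<10$, the total is at most
\[
\lambda(y)+(18+45+29+10)Fn+204\,\frac{Fn}2+(j+1)\,n\ln(2d)+o(n),
\]
which is \eqref{eq:erase}.
\end{proof}

\subsection{The universal engine}

After formatting, sweep the last $5F_0$ frames of the page, with the length $\ln d$ for each data letter. This costs at most $20F_0n(\ln d+2)\le60BF_0n$ and creates a workspace. Divide the other frames into $B$ groups of $F_0/4$ frames. Each group holds at most $F_0n$ letters. Erase the groups one after another by Lemma~\ref{lem:erase}, with $j=j_0$, reusing the workspace. A group with content $y$ costs at most $\lambda(y)+205F_0n+o(n)$.

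A page has at least $3BF_0n/4$ segments. Including the formatting, its cost is therefore w.o.p.\ at most
\begin{equation}\label{eq:page}
\sum_{\text{groups}}\lambda(y)+(363+o(1))\times(\text{number of segments}),
\end{equation}
and it ends up blank, except for its markers.

For $\lambda$ we use a code based on types. Apart from $O(1)$ letters near the ends of the frames, $y$ consists of the images under $g$ of aligned $\ell$--blocks of $x$. Describe the length of $y$, the positions and values of the exceptional letters, and the type of the sequence of images. This takes $O(\ln n)$ nats. Then give the index within the type class, and let $\lambda(y)$ be the shortest such description. For any distribution $Q$, the type class of $(b_1,\ldots,b_t)$ has at most $\prod_i1/Q(b_i)$ members. Taking for $Q$ the image of $\hat P_\ell$ under $g$, we get
\begin{equation}\label{eq:types}
\lambda(y)\le\sum_b\ln\frac1{\hat P_\ell(b)}+O(\ln n),
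\end{equation}
where $b$ runs over the aligned blocks of $x^N$ that lie within the frames of the group. The function $\lambda$ itself does not depend on $x$.

The engine ends with a memoryless cascade from \cite[Lemma~1 and Appendix~C]{M26}. It is shown there that for every positive distribution $Q$ on $\A$ and every $\gamma>0$, some memoryless engine yields an expected work of at least $\ln A+\ln Q(a)-\gamma$ on each letter $a$. Let $Q$ give mass $1/2$ to the blank and spread the rest evenly. Then a blank yields at least $\ln A-1$, and every other letter at least $-1$.

It remains to account for failures and for the initial state. Divide the tape into \emph{epochs} of $n^3$ segments, and condition on arbitrary ratchet states at the start of an epoch. The clock works from any state, and the first $\#_1$ that it emits resets all later stages. By a union bound, w.o.p.\ the formatting succeeds throughout the epoch, and all complete pages in it behave as described. These pages cover all but $O(n)$ segments.

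Whatever happens, the stages before the final cascade cost $O(n\Delta)$ per segment, because there are $O(\Delta)$ of them and their energies are $O(n)$. So the uncovered segments and the first reset cost $O(n^2\Delta)=o(n^3)$, and the exceptional event contributes $o(1)$ to the expectation. By \eqref{eq:page} and \eqref{eq:types}, the expected work in the epoch is at least
\[
n^3\,[\ln A-364-o(1)]-\sum_b\ln\frac1{\hat P_\ell(b)},
\]
where $b$ runs over the aligned blocks inside the epoch.

Fix a large $n$ and add over the epochs. The sum of $\ln[1/\hat P_\ell(b)]$ over all aligned blocks is $(N/\ell)\hat H_\ell(x^N)$, and the last, incomplete epoch contributes a bounded amount. This proves the following theorem for $\ln A>400$. For $\ln A\le400$, it is satisfied by an engine whose energies are all zero.

\begin{Theorem}[Universal achievability]\label{thm:ach}
There is an absolute constant $c$ (one may take $c=400$) with the following property. For every $\X$, every $m$ and every multiple $\ell$ of $m$, there are an engine with segment length $m$ and a constant $K$ such that, for every $x$, all initial ratchet states and every multiple $N$ of $\ell$,
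\begin{equation}
\frac{\langle W_N\rangle}N\ge\ln|\X|-\frac{\hat H_\ell(x^N)}\ell-\frac cm-\frac KN .
\end{equation}
\end{Theorem}

\section{Memory and the Redundancy}\label{sec:urn}

For $\ell=m$, the target does not depend on the order of the segments. We now show that the loss $c/m$ can then be avoided, for every $A$. Each stage will keep a large sample of letters, and push its composition slightly towards the uniform distribution $U$ on $\A$.

\subsection{One stage}

Fix $\epsilon>0$ and a large integer $M$. The ratchet state consists of $M$ letters, so the Markov state is a vector $z\in\A^{M+1}$. If the letter $a$ occurs $n_a$ times in $z$, let
\[
E(z)=-\sum_a\ln\Gamma(n_a+\epsilon M/A).
\]
There are two kinds of jumps. At rate $M$, the coordinates of $z$ are permuted uniformly at random. At rate $1$, a uniformly chosen coordinate is redrawn from its conditional distribution under $\Pi$, given the others. Both satisfy detailed balance. We take $\tau=1$.

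In this section, $O(\cdot)$ may depend on $A$, $\epsilon$ and the number of stages, but on nothing else. Let $p$ be the empirical distribution of the coordinates of $z$, and put
\[
\Phi p=\frac{p+\epsilon U}{1+\epsilon},\qquad \varphi(Q)=\sum_a[Q(a)-U(a)]\ln Q(a)=D(Q\|U)+D(U\|Q).
\]
A redrawing removes a letter $a$ with distribution $p$. If $p^-$ is the empirical distribution of the other $M$ letters, it inserts $b$ with probability $\Phi p^-(b)$, and raises the energy by $\ln[\Phi p^-(a)/\Phi p^-(b)]$. Now $p^-=p+O(1/M)$, the entries of $\Phi p$ are bounded away from zero, and $p-\Phi p=\epsilon(\Phi p-U)$. So the expected work per unit time is
\begin{equation}\label{eq:power}
\sum_a[p(a)-\Phi p(a)]\ln\Phi p(a)+O(1/M)=\epsilon\,\varphi(\Phi p)+O(1/M).
\end{equation}

Run the stage for $J$ cycles, on an arbitrary random input and from an arbitrary state. Let $P_{\rm in}$ and $P_{\rm out}$ be the distributions of the incoming and outgoing letters, averaged over the cycles. Let $\bar p$ be the time average of $\E p$, and put $\eta=1/M+M/J$.

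With probability $1-e^{-M}$, a cycle contains a permutation, after which the coordinates are exchangeable. Also, the expected variation of $p$ during a cycle is $O(1/M)$. Hence $P_{\rm out}=\bar p+O(\eta)$. The counts $n_a$ drift at the rate $\Phi p(a)-p(a)+O(1/M)$, and the memory holds only $M$ letters. Counting the letters that enter and leave therefore gives
\[
P_{\rm in}+(\Phi\bar p-\bar p)-P_{\rm out}=O(\eta).
\]
Since $\Phi\bar p-U=(\bar p-U)/(1+\epsilon)$, these two relations yield
\begin{equation}\label{eq:flow}
P_{\rm out}-U=\theta\,(P_{\rm in}-U)+O(\eta),\qquad \Phi\bar p-U=\frac{P_{\rm in}-U}{1+2\epsilon}+O(\eta),
\end{equation}
where $\theta=(1+\epsilon)/(1+2\epsilon)$. By \eqref{eq:power} and the convexity of $\varphi$, the expected work per cycle is at least $\epsilon\varphi(\Phi\bar p)-O(\eta)$.

\subsection{The cascade}

Feed $x^N$, with $J=N/m$, to $L$ such stages, numbered $r=0,\ldots,L-1$. Put
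\[
Q_t=U+t(\hat P_m-U),\qquad\psi(t)=\ln A-H(Q_t),\qquad t_r=\frac{\theta^r}{1+2\epsilon}.
\]
By \eqref{eq:flow}, stage $r$ has $\Phi\bar p=Q_{t_r}+O(\eta)$. Both distributions have entries bounded away from zero, and $\varphi$ is Lipschitz on such a set. So this stage yields at least $\epsilon\varphi(Q_{t_r})-O(\eta)$ per cycle. The function $\psi$ is convex, $\varphi(Q_t)=t\psi'(t)\ge0$, and $1-\theta\le\epsilon$. Consequently,
\[
\epsilon\varphi(Q_{t_r})\ge(t_r-t_{r+1})\psi'(t_r)\ge\psi(t_r)-\psi(t_{r+1}).
\]
Summing over the stages,
\[
\langle W_N\rangle/J\ge\psi(t_0)-\psi(t_L)-O(1/M+M/J).
\]
We have $\psi(1)=\ln A-\hat H_m(x^N)$ and $\psi(0)=0$, and the entropy is uniformly continuous. Choosing first $\epsilon$ small, then $L$ large, and then $M$ large, we obtain:

\begin{Theorem}[Arbitrarily small redundancy]\label{thm:urn}
For every $\X$, every $m$ and every $\gamma>0$, there are an engine with segment length $m$ and a constant $K$ such that, for every $x$, all initial ratchet states and every multiple $N$ of $m$,
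\begin{equation}
\frac{\langle W_N\rangle}N\ge\ln|\X|-\frac{\hat H_m(x^N)}m-\gamma-\frac KN .
\end{equation}
\end{Theorem}

For every divisor $k$ of $m$, the same bound holds with $\hat H_k(x^N)/k$ in place of $\hat H_m(x^N)/m$. For memoryless engines, the worst--case shortfall from this target is at least $1/m$ times the logarithm of a Shtarkov sum, for every $N$ \cite[Theorem~5]{M26}. With memory, it can be made as small as desired for all large $N$.

\section{The Work Capacity for a Fixed Segment Length}\label{sec:cap}

\subsection{The rate of convergence}

Theorems~\ref{thm:conv} and~\ref{thm:ach} determine the worst--case loss up to an absolute factor.

\begin{Theorem}[Optimal uniform rate]\label{thm:rate}
For every $\X$, every $m$ and every infinite sequence $x$,
\begin{equation}\label{eq:rate}
\ln|\X|-\bar H(x)-\frac cm\le C_m(x)\le\ln|\X|-\bar H(x).
\end{equation}
For every $\X$ and $m$, there is a periodic sequence with $C(x)-C_m(x)\ge(\ln2)/(4m)$.
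\end{Theorem}

\begin{proof}
The upper bound is contained in \eqref{eq:merhav}. The engine of Theorem~\ref{thm:ach} is fixed, so an incomplete last block changes its work by a bounded amount. Thus $C_m(x)\ge\ln|\X|-\bar H_\ell(x)-c/m$ for every multiple $\ell$ of $m$, which gives the lower bound.

For the last assertion, let $x=abab\cdots$, where $a\ne b$ are letters. For $\ell=2qm$, the distribution $\hat P_\ell$ is a point mass. So $C(x)=\ln|\X|$, whereas $\Hsw(\hat P_\ell)=(q/2)\ln2$. Apply Theorem~\ref{thm:conv}, and let $q\to\infty$ with $s$ fixed.
\end{proof}

\subsection{When is there no loss?}

Call $x$ \emph{$m$--regular} if, for every $k$, the empirical distribution of all the (overlapping) windows of $k$ consecutive segments of $x^N$ converges to a limit $\nu_k$. These limits define a stationary process $\nu$ over $\A$. Let $h(\nu)$ be its entropy rate. Aligned blocks and sliding windows give the same entropy rate \cite[Proposition~2]{M26}. Applying this to the sequence of segments, we get
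\begin{equation}\label{eq:Cnu}
mC(x)=\ln A-h(\nu).
\end{equation}
The process $\nu$ is \emph{exchangeable} if each $\nu_k$ is invariant under permutations of its $k$ letters.

\begin{Theorem}[Exchangeability criterion]\label{thm:exch}
Let $x$ be $m$--regular. Then $C_m(x)=C(x)$ if and only if $\nu$ is exchangeable. Moreover, for $r\ge0$, let $\nu^*_{4r+2}$ be obtained from $\nu_{4r+2}$ by exchanging the two middle letters, and put $\delta_r=\JS(\nu_{4r+2},\nu_{4r+2}^*)$. Then
\begin{equation}\label{eq:gap}
C(x)-C_m(x)\ge\frac{\delta_r}{4^{r+1}m}.
\end{equation}
\end{Theorem}

\begin{proof}
Fix $k$, and let $w(i)$ be the expected work in the window of $k$ segments that starts at segment $i$. The windows with $i$ in a given residue class modulo $k$ tile the tape, except for two end pieces of fewer than $k$ segments. Averaging over the classes,
\begin{equation}\label{eq:slide}
\langle W_N\rangle=\frac1k\sum_iw(i)+(\text{average work in the end pieces}).
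\end{equation}

\emph{Necessity.} Let $k=2q$. Summing Lemma~\ref{lem:ss} over cycles and stages shows that an end piece yields at most $k\ln A+\ln s$, for every engine in $\mathcal{E}(m,s)$. Bound the average of the $w(i)$ by \eqref{eq:window}, and let $N\to\infty$. This gives
\begin{equation}\label{eq:slideconv}
mC_{m,s}(x)\le\ln A-\frac{\Hsw(\nu_{2q})-\ln s}{2q}.
\end{equation}
For a given $\I$, let $\beta_j$, $j\in\I$, be the independent fair bits that decide the exchanges, and let $Y$ be the resulting string. Then
\[
H(\nu_{2q}^\I)-H(\nu_{2q})=I\bigl((\beta_j)_{j\in\I};Y\bigr)\ge\sum_{j\in\I}I(\beta_j;Y).
\]
Let $r<j\le q-r$. A fraction $2^{-2r-1}$ of the sets $\I$ contain $j$ and no other index within distance $r$ of $j$. For these sets, the $2r+1$ pairs of $Y$ centered at $j$ have distribution $\nu_{4r+2}$ or $\nu^*_{4r+2}$, according to $\beta_j$, and so $I(\beta_j;Y)\ge\delta_r$. Therefore,
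\[
\Hsw(\nu_{2q})\ge H(\nu_{2q})+(q-2r)\,2^{-2r-1}\delta_r .
\]
Letting $q\to\infty$ in \eqref{eq:slideconv} and using \eqref{eq:Cnu} proves \eqref{eq:gap}. If $C_m(x)=C(x)$, then all $\delta_r$ vanish. By stationarity, every $\nu_k$ is then invariant under adjacent transpositions, and hence under all permutations.

\emph{Sufficiency.} Theorem~\ref{thm:urn} holds from any initial state, so it applies to each window separately. For its engine, the end pieces in \eqref{eq:slide} contribute a bounded amount. If $p_u$ denotes the empirical distribution of the letters of $u\in\A^k$, we get
\[
mC_m(x)\ge\ln A-\sum_u\nu_k(u)H(p_u)-m\gamma-K/k .
\]
By de Finetti's theorem, an exchangeable $\nu$ is a mixture of memoryless processes. Hence $\nu_k(u)\le e^{-kH(p_u)}$, and the sum is at most $H(\nu_k)/k$. Let $k\to\infty$ and then $\gamma\to0$, and use \eqref{eq:Cnu}.
\end{proof}

A stationary source $X_1,X_2,\ldots$ is \emph{mixing} if, for every $k$, the blocks $X_1^k$ and $X_{t+1}^{t+k}$ become independent as $t\to\infty$. No rate of mixing is assumed.

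\begin{Corollary}\label{cor:mix}
For every stationary mixing source over $\X$ that is not memoryless, there is $c'>0$ such that almost every realization $x$ satisfies
\[
\frac{c'}m\le C(x)-C_m(x)\le\frac cm\qquad\text{for all }m\ge1 .
\]
\end{Corollary}

\begin{proof}
The upper bound is \eqref{eq:rate}. For each $m$, the process of segments is mixing, hence ergodic. So almost every $x$ is $m$--regular, with $\nu$ the law of that process. Since the source is not memoryless, there is $k$ such that the law $P_{2k}$ of $X_1^{2k}$ differs from $P_k\times P_k$.

An ergodic exchangeable process is memoryless, and independence of the segments would imply $P_{2k}=P_k\times P_k$. So for each $m$, some $\delta_r$ is positive, and \eqref{eq:gap} gives a positive lower bound that depends only on $m$ and the source. It remains to treat large $m$. The $2k$ middle symbols have law $P_{2k}$ under $\nu_2$, and the law of $(X_{2m-k+1}^{2m},X_1^k)$ under $\nu_2^*$. By mixing and data processing, $\liminf_m\delta_0\ge\JS(P_{2k},P_k\times P_k)>0$. Now use \eqref{eq:gap} with $r=0$.
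\end{proof}

\subsection{Fuel that cannot be used}

The loss may be almost all of the capacity.

\begin{Proposition}\label{prop:locked}
For every $\X$, $m$ and $\epsilon>0$, there is a sequence with $C(x)\ge(\ln2)/(8m)$ and $C_m(x)\le\epsilon$.
\end{Proposition}

\begin{proof}
A uniformly random $a\times b$ binary matrix has expected rank $\min\{a,b\}-O(1)$. So for every $k$ there is a binary linear code of length $k$ and dimension at most $k/2$ whose restriction to a uniformly random set of coordinates has expected dimension $k/2-O(\sqrt k)$.

Define $P$ on $\A^{2q}$ as follows. Draw the $q$ unordered pairs as under the uniform distribution. If $k$ of them consist of two distinct letters, order these pairs according to a uniformly drawn word of the code of length $k$. Since $\E k\ge q/2$, we have $H(P)\le2q\ln A-(q/4)\ln2$. After some of these $k$ pairs are randomized, the ordering bits are uniform on a subspace. Its dimension is the number of randomized pairs plus the dimension of the restriction of the code to the other pairs. Hence $\Hsw(P)\ge2q\ln A-O(\sqrt q)$.

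Let $x$ be a typical concatenation of independent blocks with distribution $P$. Both $H$ and $\Hsw$ are additive over independent blocks. So \eqref{eq:merhav} gives $C(x)\ge(\ln2)/(8m)$, and Theorem~\ref{thm:conv} gives $C_m(x)=O(1/\sqrt q)$. Take $q$ large.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{The roles of segment length and memory.} For memoryless engines, $m$ is the range of the structure that can be exploited. With memory, the range is unlimited, and $m$ only determines how often a bounded price is paid. No engine of a fixed class attains $C(x)$ for all $x$, and this stays true if the engine may be chosen for $x$ and given any finite memory. For example, one--cell engines extract at most $\frac34\ln2$ per symbol from the binary tape $0101\cdots$ studied in \cite{BMC17,SSOA19}.

\paragraph{Resources.} Theorem~\ref{thm:ach} is an existence result. Its engines have very large memories and long interaction times. We have not optimized $c$, and the bound is informative only when $m\ln|\X|>c$. Theorems~\ref{thm:conv}, \ref{thm:urn} and~\ref{thm:exch} are informative already for $m=1$ and a binary tape. The transition graphs of Section~\ref{sec:ach} are disconnected, as the definition of $\mathcal{E}(m,s)$ permits. They can be made connected by adding small rates on the missing edges. This changes the work per symbol arbitrarily little, because the estimate was derived on epochs of fixed length and from arbitrary initial states.

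\paragraph{Open problems.} Does $m\sup_x[C(x)-C_m(x)]$ converge, and if so, to which constant? What is $C_1(0101\cdots)$? How much memory is needed to approach $C_m(x)$? The exact value of $C_{m,s}(x)$ for $s>1$ also remains unknown in general.

\appendix
\renewcommand{\theLemma}{\thesection.\arabic{Lemma}}
\setcounter{Lemma}{0}
\section{Two Lemmas on Subsequences}\label{app:comb}

\begin{Lemma}\label{lem:code}
Let $d=|\D|\ge64$, and let $n$ be a multiple of $8$. The strings over $\D$ of length at most $n$ can be mapped to words in $\D^{2n}$ in such a way that the words of two different strings have no common subsequence of length $15n/8$.
\end{Lemma}

\begin{proof}
This is the usual greedy argument \cite{Lev66}. A word shares a subsequence of that length with at most $\binom{2n}{n/8}^2d^{n/8}\le16^nd^{n/8}$ words. So we can select at least $d^{15n/8}/16^n$ words, one at a time. Since $d^{7/8}\ge32$, this is at least $2d^n$, which exceeds the number of strings to be encoded.
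\end{proof}

For a string $v$ and a set $S$ of positions, let $v_S$ be the corresponding subsequence.

\begin{Lemma}\label{lem:rearr}
Fix an integer $k$ and a string $\tilde u$. There are at most $4^k$ strings $u$ for which there exist a string $v$ of length $k$ and sets $S,\tilde S\subseteq\{1,\ldots,k\}$ with
\[
v_S=v_{\tilde S},\qquad v_{S^c}=u,\qquad v_{\tilde S^c}=\tilde u .
\]
\end{Lemma}

\begin{proof}
It suffices to show that $S$, $\tilde S$ and $\tilde u$ determine $u$. Let $\pi:\tilde S\to S$ be the increasing bijection, so that $v_{\pi(i)}=v_i$. Start at any $i\notin S$, and apply $\pi$ as long as the current position lies in $\tilde S$. No position is visited twice, because $\pi$ is one--to--one and $i$ is not in its range. So the path ends at a position $i'\notin\tilde S$, which depends only on $i$, $S$ and $\tilde S$. Then $v_i=v_{i'}$, and $v_{i'}$ is a known letter of $\tilde u$.
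\end{proof}

\end{document}
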